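# How Fast Can an Unknown Plant Be Hijacked Without Detection?

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how long a man-in-the-middle attacker needs to take over a plant whose dynamics it does not know. The plant is linear, time-invariant, fully actuated and fully observed, with Gaussian disturbances and a nonzero initial state. The controller knows the plant, may use any detector, and may use any policy that keeps the state power bounded. The attacker has unconstrained actuation. It must drive the state to an arbitrarily high level, while the entire infinite record seen by the controller stays within total variation $\epsilon$ of its legitimate law. For fixed dimension, we determine the order of the least worst-case time in which this can be done. If the attacker knows the disturbance covariance, the time is one step for scalar plants and $\Theta(\log(1/\epsilon))$ for vector plants, and the attacks that achieve these times have no eavesdropping phase. If it knows only distinct upper and lower bounds on the covariance, the time is $\Theta(1/\epsilon)$ in every dimension. The lower bounds hold for all causal attacks.

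## I. Introduction

A networked controller knows its plant only through the messages that it receives. An attacker that controls both the sensor and the actuator links can therefore steer the plant while reporting normal operation. With an exact model, such a man-in-the-middle (MITM) attacker can be invisible [1]. It is natural to ask how much protection is gained by keeping the model secret.

Khojasteh, Khina, Franceschetti and Javidi [2] formalized this question through *learning-based attacks*. Their attacker eavesdrops for $L$ steps, estimates the open-loop gain, and then reports the output of a simulated plant. They bound the probability that it passes a variance test, and propose a privacy-enhancing signal to slow its learning. Rangi, Khojasteh and Franceschetti [3] allow general detectors and continued learning. Under conditions on the learning algorithm, they find that the eavesdropping time must grow in proportion to the desired deception time. In both works, the fictitious readings come from an estimated model driven by fresh noise. Gradual attacks, and attackers that do not know the noise statistics, are left open in [2].

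We place no restriction on how the readings are produced, and ask a different question: *if the deception must last forever, against every detector, how soon can the plant be destroyed?*

Our **contribution** is to determine this *takeover time*, up to constant factors, as a function of the detector's advantage $\epsilon$. We work in the fully actuated, fully observed Gaussian model of [2], and take the worst case over loops with bounded gain and bounded state power.

- With known disturbance covariance, a scalar plant can be taken over in one step.
- With known covariance, a vector plant can be taken over in $O(\log(1/\epsilon))$ steps, and no causal attack is faster in order. In particular, perfect stealth is impossible.
- If the noise level is uncertain, by however small a fixed amount, then $\Theta(1/\epsilon)$ steps are necessary and sufficient.

Thus, a secret gain delays the attacker at most logarithmically, whichever bounded-power privacy-enhancing signal is used. Keeping the noise level secret as well makes the delay exponentially longer.

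Stealth against arbitrary detectors has been studied for attackers with model knowledge, through divergence rates in [4] and through a horizon-independent criterion, close to ours, in [5]. Mattos *et al.* [6] interleave identification and masking for noise-free plants under a threshold detector. We are not aware of earlier matching bounds on the takeover time of an unknown plant.

We use several ideas from elsewhere. Scaling the commands and inversely scaling the readings is the scaling attack of Ueda and Kwon [7], who treat deterministic dynamics and a constant factor. What we add is a way to increase the factor, in a noisy unknown plant, at no statistical cost. Hiding a few forged samples at a random position is an idea from sample amplification [8] and covert communication [9]. Finally, our three regimes can be viewed as a causal, quantitative counterpart of the comparison of linear experiments by Hansen and Torgersen [10] (see Remark 3).

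Section II sets up the problem. Section III states the main result and treats known covariance, and Section IV treats unknown covariance. Section V discusses open questions. The longer proofs are in the appendices.

### A. Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The Loewner order is $\preceq$. For an element $v$ of a normed space, $\langle v\rangle$ is the minimum of $1$ and the norm of $v$. The standard Gaussian density on $\mathbb R^n$ is $\varphi$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\epsilon$, on time, or on the attack.

## II. Problem Setup

The plant is
$$x_{k+1}=Ax_k+\tilde u_k+w_k,\qquad k\ge0, \tag{1}$$
where $x_k,\tilde u_k\in\mathbb R^n$ and the $w_k$ are i.i.d. $\mathcal N(0,\Sigma)$. The controller receives a reading $y_k$ and issues a command $u_k$. The initial state $x_0=y_0\neq0$ is fixed and known to all parties.

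A *policy* draws $u_k$ from a measurable kernel given $y_0,u_0,\dots,y_k$. This covers watermarking and privacy-enhancing signals. A *loop* consists of $A$, $\Sigma$ and a policy, which may be designed for that $A$ and $\Sigma$. In legitimate operation, $y_k=x_k$ and $\tilde u_k=u_k$, and we denote the resulting law by $\mathbb P$.

Fix $R>0$, $\kappa\ge1$ and $\Pi\ge|x_0|^2+2n\kappa$. Let $\mathcal L$ be the class of loops with $\|A\|_{op}\le R$ and $I\preceq\Sigma\preceq\kappa I$ that satisfy
$$\frac1{t+1}\sum_{k=0}^t\mathbb E_{\mathbb P}|y_k|^2\le\Pi\qquad\text{for all }t\ge0. \tag{2}$$
The case $\kappa=1$ is that of known covariance, since a known nonsingular $\Sigma$ becomes $I$ after a change of coordinates.

### A. Attacks

At time $k$, the attacker reads $u_k$ and chooses $\tilde u_k$. It then reads $x_{k+1}$ and chooses $y_{k+1}$. An *attack* is any measurable rule for making these choices from past observations and a private random seed. It may depend on the class of loops, but not on the loop itself. We denote the law under attack by $\mathbb Q$, and write $\xi_k$ for private i.i.d. $\mathcal N(0,I)$ vectors.

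We use the *true response* and the *reported response*
$$z_k\triangleq x_{k+1}-\tilde u_k=Ax_k+w_k,\qquad o_k\triangleq y_{k+1}-u_k .$$

### B. Detection

The *transcript* is the infinite sequence $(y_k,u_k)_{k\ge0}$. Let $\mathcal F_k$ be the $\sigma$-field that it generates up to and including $u_k$. The transcript has its legitimate law exactly when, for each $k$, the response $o_k$ is $\mathcal N(Ay_k,\Sigma)$ given $\mathcal F_k$.

**Definition 1.** An attack is *$\epsilon$-stealthy* on a family of loops if, for each of them, the laws of the transcript under $\mathbb P$ and $\mathbb Q$ are within total variation distance $\epsilon$.

For any detector, including one that knows the loop and the attack rule, the probability of ever raising an alarm is then at most the false-alarm probability plus $\epsilon$.

### C. Performance Measure

**Definition 2.** An attack *reaches level $m$ by time $T$* on a family of loops if $\mathbb Q(\max_{k\le T}|x_k|\ge m)\ge1/2$ for each of them. The *takeover time* $T^*(\epsilon)$ is the least $T$ such that, for every $m$, some attack is $\epsilon$-stealthy on $\mathcal L$ and reaches level $m$ by time $T$ on $\mathcal L$.

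## III. Statement of the Results

**Theorem 1.** *Fix $n,R,\kappa,\Pi$ and $x_0\ne0$ as in Section II. As $\epsilon\to0$,*
$$T^*(\epsilon)=\begin{cases}1,&\kappa=1,\ n=1,\\ \Theta(\log(1/\epsilon)),&\kappa=1,\ n\ge2,\\ \Theta(1/\epsilon),&\kappa>1,\ n\ge1.\end{cases}$$

We deduce Theorem 1 from Theorems 2–6 at the end of Section IV. In the rest of this section, $\kappa=1$ and $\Sigma=I$.

### A. Scalar Plants

**Theorem 2.** *Let $n=1$, $0<\epsilon\le1/2$ and $m>0$. There is an attack that, for every $|A|\le R$ and every policy, is $\epsilon$-stealthy and satisfies $\mathbb Q(x_k\ge m\text{ for all }k\ge1)\ge1-\epsilon$.*

*Proof.* Let $\rho_k=y_k/x_k$ if $x_k\neq0$ and $|y_k|\le|x_k|$, and let $\rho_k=0$ otherwise. With $t_k=\sqrt{8\log(2^{k+3}/\epsilon)}$, the attacker uses
$$\tilde u_k=R|x_k|+R|y_k|+|u_k|+m+t_k,\qquad o_k=\rho_kz_k+\sqrt{1-\rho_k^2}\,\xi_k .$$
The variable $w_k'=\rho_kw_k+\sqrt{1-\rho_k^2}\,\xi_k$ is standard Gaussian and independent of the past. Hence, the ideal process that reports $Ay_k+w_k'$ has the legitimate transcript law. It agrees with the attack as long as $\rho_kx_k=y_k$.

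With probability at least $1-\epsilon$, we have $|w_k|+|w_k'|\le t_k$ for all $k$. On this event, induction gives $x_{k+1}\ge|y_{k+1}|+m$ for all $k$, so the two processes agree forever. ∎

The attacker never estimates $A$. The response to a large state can always be attenuated into an exact response to a smaller one.

### B. Upper Bound for Vector Plants

For $n\ge2$, attenuation requires $x_k$ to be parallel to $y_k$, and the disturbance destroys this alignment after an additive kick. We therefore maintain an exact proportionality between $x_k$ and $y_k$, and increase the factor in stages.

**Theorem 3.** *Let $0<\epsilon\le1/4$ and $m>0$. There is an attack that is $\epsilon$-stealthy for every $\|A\|_{op}\le R$ and every policy. On $\mathcal L$, it reaches level $m$ by time*
$$T=\big\lceil C\,n\log(2+\Pi)\,\log(2+R|x_0|/\epsilon)\big\rceil,$$
*where $C$ is an absolute constant.*

*Proof.* Let $\theta^2=\min\{1,\epsilon/(R|x_0|)\}$, and let $J$ be the least positive integer with $2^{J-1}\theta\ge1$. Define
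$$c_i=\cosh(2^{i-1}\theta)\quad(i\le J),\qquad c_{J+1}=\max\{c_J,10m\},\qquad s_i=\sqrt{c_i^2-1}.$$
These satisfy
$$0\le c_{i+1}-c_i\le s_is_{i+1}. \tag{3}$$
For $i<J$, this follows from $\cosh2t-\cosh t\le2\sinh^2t\le\sinh t\sinh2t$. For $i=J$, it follows from $s_J\ge1$ and $c_{J+1}-1\le s_{J+1}$.

At time $0$, the attacker applies $\tilde u_0=c_1u_0+s_1\xi_0$ and reports $y_1=x_1/c_1$. Then $o_0\sim\mathcal N(Ax_0/c_1,I)$. This is within total variation $(c_1-1)R|x_0|\le\epsilon$ of the legitimate law. We show that all later steps are exact.

From time $1$ on, the attack runs in epochs, with $x_k=c_iy_k$ throughout epoch $i$. At time $k$, let $G=\sum_jy_jy_j^\top$, where $j$ ranges over the earlier times of the current epoch. The attacker *raises* if $i\le J$, $G$ is invertible, and $h\triangleq y_k^\top G^{-1}y_k\le1$. Otherwise it *holds*. This schedule is a function of the transcript.

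*Hold.* Apply $\tilde u_k=c_iu_k+s_i\xi_k$, report $y_{k+1}=x_{k+1}/c_i$, and store $r_k=(s_iz_k-\xi_k)/c_i$. Then
$$o_k=Ay_k+\frac{w_k+s_i\xi_k}{c_i},\qquad r_k=s_iAy_k+\frac{s_iw_k-\xi_k}{c_i}. \tag{4}$$
The two noise terms are standard Gaussian, and independent of each other and of the past. The controller acts only on the transcript. By induction, the noise terms of the vectors stored in the current epoch are therefore i.i.d. $\mathcal N(0,I)$ *given the transcript so far*.

*Raise.* Form $\hat a=s_i^{-1}\sum_j(y_j^\top G^{-1}y_k)\,r_j$. Given $\mathcal F_k$, its law is $\mathcal N(Ay_k,hs_i^{-2}I)$. Apply
$$\tilde u_k=c_{i+1}u_k+(c_{i+1}-c_i)\hat a+\sqrt{s_{i+1}^2-(c_{i+1}-c_i)^2h/s_i^2}\;\xi_k ,$$
where the radicand is nonnegative by (3). Given $\mathcal F_k$, the state $x_{k+1}$ is then $\mathcal N(c_{i+1}(Ay_k+u_k),c_{i+1}^2I)$. Report $y_{k+1}=x_{k+1}/c_{i+1}$, discard the stored vectors, and begin epoch $i+1$.

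In both cases $o_k$ is $\mathcal N(Ay_k,I)$ given $\mathcal F_k$, so the attack is $\epsilon$-stealthy. Appendix A shows that, under (2), the schedule completes $J$ raises before time $T$ with $\mathbb P$-probability at least $0.9$. Also, $\mathbb P(|y_T|<0.1)\le0.1$. Hence $|x_T|=c_{J+1}|y_T|\ge m$ with $\mathbb Q$-probability at least $0.8-\epsilon\ge1/2$. ∎

**Remark 1.** In the early epochs, $\hat a$ is a very poor estimate of $Ay_k$. It is useful because its error has a known law given the transcript, and can therefore pass as disturbance. In contrast, the controller can compute the error of an estimate obtained by eavesdropping.

### C. Lower Bound for Vector Plants

The next result shows that the logarithmic delay cannot be avoided. It holds even if the attacker knows the policy and knows $A$ to within any fixed precision.

**Theorem 4.** *Let $n\ge2$ and $0<r\le1$. Fix $A_0$ and a policy that satisfies (2) when $A=A_0$. There is a constant $C=C(n,r,\Pi,x_0)$ with the following property. Suppose that an attack is $\epsilon$-stealthy on the loops with this policy and $\|A-A_0\|_F\le r$. If $T\ge1$ and $\epsilon\le e^{-CT}$, then, for $A=A_0$,*
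$$\mathbb Q\Big(\max_{k\le T}|x_k-y_k|\ge1\Big)\le\frac14 .$$
*If $\epsilon=0$, then $x_k=y_k$ almost surely for all $k$.*

The proof is in Appendix B. It tracks the information about $A$ that the attacker holds beyond the transcript. A perturbation of the input misaligns the next true and reported states, and the attacker must make up the resulting loss of information from this surplus. As a consequence, a suitably weighted surplus grows by at most a constant factor per step, starting from $O(\epsilon)$.

**Remark 2.** The assumption $x_0\ne0$ is needed. If $x_0=0$, the first step of the attack of Theorem 3 is exact for any value of $c_1$.

## IV. Extension to Unknown Disturbance Covariance

The attacks above inject noise that is matched exactly to $\Sigma$. We now let $\kappa>1$, so that this is no longer possible.

### A. Upper Bound

**Theorem 5.** *There is a constant $C=C(n,\kappa,\Pi)$ such that, for all $0<\epsilon\le1/4$ and $m>0$, some attack is $\epsilon$-stealthy on $\mathcal L$ and reaches level $m$ by time $\lceil C/\epsilon\rceil$ on $\mathcal L$.*

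The attacker eavesdrops for $L$ steps, and then forges only $n$ responses, at a random position. During those steps it kicks the plant hard enough to identify $A$ almost exactly. From then on, it recovers the true disturbances and passes them to the controller with a delay of $n$ steps. Appendix C shows that the total variation distance is $O(1/L)$.

### B. Lower Bound

Uncertainty about a single scale factor is enough for the matching converse.

**Theorem 6.** *Let $\kappa>1$, and let $\mathcal C\subset\mathbb R^{n\times n}$ be a cube with sides of length $2r>0$ parallel to the axes. Fix a policy that satisfies (2) for all $A\in\mathcal C$ and $\Sigma=\sigma^2I$ with $\sigma^2\in[1,\kappa]$. There are $c,C>0$, depending only on $n,r,\kappa,\Pi$, with the following property. If an attack is $\epsilon$-stealthy on these loops and reaches a level $m\ge C\sqrt T$ by time $T\geq1$ on them, then $\epsilon\ge c/T$.*

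*Proof.* We may assume $\kappa\le2$. Let $N=n(T+1)$, $\sigma_0^2=1$ and $\sigma_1^2=1+(\kappa-1)/\sqrt N$. Draw $A$ uniformly from $\mathcal C$, draw an independent fair bit $B$, and set $\Sigma=\sigma_B^2I$. Probabilities refer to this mixture under attack. Define
$$S=\sum_{k=0}^T|z_k-Ax_k|^2,\qquad S'=\sum_{k=0}^T|o_k-Ay_k|^2,\qquad\eta=2^{-12}.$$

*Step 1: stealth forces $S'$ to be close to $S$.* Given $A$ and all true and reported signals through $(x_{T+1},y_{T+1})$, the probability that $B=1$ is $s(S)$, where
$$s(q)=\frac1{1+e^{-\lambda(q)}},\qquad\lambda(q)=\tfrac12(1-\sigma_1^{-2})q-\tfrac N2\log\sigma_1^2 .$$
By orthogonality,
$$\mathbb E(s(S')-B)^2=\mathbb E(s(S)-B)^2+\mathbb E(s(S)-s(S'))^2 .$$
Given $A$ and $B$, the variable $S/\sigma_B^2$ is $\chi^2_N$. In legitimate operation, so is $S'/\sigma_B^2$, which is a function of the transcript. Stealth therefore bounds the left side by $\mathbb E(s(S)-B)^2+\epsilon$. Hence $\mathbb E(s(S)-s(S'))^2\le\epsilon$.

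Since $\mathbb E|S-N|\le C\sqrt N$, we have $\mathbb E|\lambda(S)|\le C$. So $|\lambda(S)|\le16C$ with probability at least $15/16$. The slope of $\lambda$ is at least $(\kappa-1)/(4\sqrt N)$. Thus, on that event, $|S-S'|>\eta$ implies $|s(S)-s(S')|\ge c/\sqrt N$. By Markov's inequality,
$$\Pr(|S-S'|>\eta)\le\tfrac1{16}+CN\epsilon. \tag{5}$$

*Step 2: a takeover separates them.* Let $i$ be the first coordinate that maximizes $\sum_{k\le T}x_{k,i}^2$, and let $g$ be the maximum. Define
$$\mathcal E=\Big\{g\ge m^2/n,\ \ \sum_{k\le T}|y_k|^2\le m^2/(2n)\Big\}.$$
By (2) and stealth, $\Pr(\mathcal E)\ge\frac12-2n\Pi(T+1)/m^2-\epsilon\ge\frac7{16}-\epsilon$, provided that $m/\sqrt T$ is large enough.

On $\mathcal E$, condition on the signals, on $B$, and on all entries of $A$ except $a=A_{1i}$. The density of $a$ on its interval is proportional to $f(a)=e^{-S/(2\sigma_B^2)}$, where $S$ is quadratic in $a$ with leading coefficient $g$. For $0\le t\le g^{-1/2}$,
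$$f(a+t)+f(a-t)\ge2\sqrt{f(a+t)f(a-t)}\ge2e^{-1/2}f(a)\ge f(a).$$
Integrating over $t$ shows that the normalized density is at most $\sqrt g$ at all points at distance at least $\sqrt n/m$ from the endpoints. The prior probability that some entry of the first row is closer than this to an endpoint is at most $n^{3/2}/(mr)\le1/16$.

The difference $S-S'$ is quadratic in $a$ with leading coefficient at least $g/2$. Hence $|S-S'|\le\eta$ on a set of length at most $4\sqrt{\eta/g}$. It follows that
$$\Pr(\mathcal E,\ |S-S'|\le\eta)\le\tfrac1{16}+4\sqrt\eta=\tfrac18 .$$
Together with (5), this gives $(1+CN)\epsilon\ge1/4$. ∎

*Proof of Theorem 1.* Theorems 2, 3 and 5 give the upper bounds, and clearly $T^*\ge1$. For the lower bounds, take the policy $u_k\equiv0$. If $\|A\|_{op}\le\min\{R,1/2\}$, then $\mathbb E_{\mathbb P}|y_{k+1}|^2\le\frac14\mathbb E_{\mathbb P}|y_k|^2+n\kappa$, so the loop is in $\mathcal L$.

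For $\kappa>1$, apply Theorem 6 to a small cube around $0$. For $\kappa=1$ and $n\ge2$, apply Theorem 4 to a small ball around $0$, and let $m=1+\sqrt{8\Pi(T+1)}$. If $\epsilon\le e^{-CT}$ and $\epsilon<1/8$, then, for $A=0$, level $m$ is reached by time $T$ with probability at most $\frac14+\frac18+\epsilon<\frac12$. ∎

**Remark 3.** By [10], a fixed Gaussian regression design with known variance is more informative than another exactly when its Gram matrix is larger in the Loewner order. With unknown variance, it must also have extra observations, at least as many as the rank of the difference. Our proofs do not use this result, but it explains the three regimes. Gram matrices are totally ordered only for $n=1$. Moreover, a MITM attacker has no extra observations, because it owes one reading for each one that it receives.

## V. Discussion and Future Work

### A. Limited Actuation

Our attacks use unconstrained inputs and exact state measurements. The kicks in Theorem 5, in particular, grow very quickly. The lower bounds remain valid under any further restriction on the attacker. The takeover time under saturation or quantization is open.

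### B. Dependence on the Dimension

Theorem 3 is explicit in $n$, but we have not tracked the constant in Theorem 4. We do not know whether $T^*(\epsilon)/\log(1/\epsilon)$ converges when $\kappa=1$ and $n\ge2$, or how it scales with $n$.

### C. Underactuated and Partially Observed Plants

The splitting (4) requires the attacker to inject noise in every direction that the disturbance excites. It would be interesting to know whether the logarithmic regime survives when this is impossible.

## Appendix A: Duration of the Epochs in Theorem 3

We work under $\mathbb P$ and use a standard determinant argument (cf. [11]). For $i\le J$, let $\ell_i$ be the number of times in $\{1,\dots,T-1\}$ that belong to epoch $i$, and let $E_i$ be the sum of $|y_k|^2$ over these times. Let $\Delta_i$ be the Gram determinant of the first $n$ readings of epoch $i$, with $\Delta_i=1$ if the epoch never starts.

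The determinant $\Delta_i$ is the product of the squared distances of each of these readings from the span of the preceding ones. Whether an epoch starts at time $k$ is determined by $\mathcal F_{k-1}$. Given the past, each distance is at least the modulus of a Gaussian variable of variance one, whose moment of order $-1/2$ is less than $2$. Thus $\mathbb E\Delta_i^{-1/4}\le2^n$, and Jensen's inequality gives $\mathbb E\log_2^+(1/\Delta_i)\le8n$.

Every hold after the first $n$ of an epoch multiplies $\det G$ by $1+h>2$. Since $\det G\le(\operatorname{tr}G/n)^n$,
$$\ell_i\le n+1+n\log_2(1+E_i/n)+\log_2^+(1/\Delta_i).$$
By (2) and concavity,
$$\mathbb E\sum_{i\le J}\ell_i\le10nJ+nJ\log_2\Big(1+\frac{\Pi T}{nJ}\Big).$$
This is at most $(T-1)/10$ whenever $T\ge CnJ\log(2+\Pi)$, for a large absolute constant $C$. If the $J$th raise has not occurred by time $T-1$, then $\sum_{i\le J}\ell_i=T-1$. By Markov's inequality, this has probability at most $0.1$. Finally, $J\le2+\frac12\log_2^+(R|x_0|/\epsilon)$. ∎

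## Appendix B: Proof of Theorem 4

Replacing $u_k$ by $u_k+A_0y_k$ and $\tilde u_k$ by $\tilde u_k+A_0x_k$, we may assume $A_0=0$. Let $\pi$ be the uniform law on $\mathcal B=\{A:\|A\|_F\le r\}$. We index the laws by $A$, and write $\mathbb E$ for expectation under $\mathbb Q_0$. Under this law, $z_k$ is standard Gaussian and independent of the attacker's seed and of all signals up to and including $\tilde u_k$. Let $d_k=x_k-y_k$.

### A. The Attacker's Surplus

Let $\ell_A(x,z)=\exp(z\cdot Ax-|Ax|^2/2)$, and define
$$L_k(A)=\prod_{j<k}\ell_A(x_j,z_j),\qquad L_k'(A)=\prod_{j<k}\ell_A(y_j,o_j),\qquad e^{p_k(A)}=\frac{L_k(A)}{L_k'(A)} .$$
Up to time $k$, $L_k$ is the likelihood ratio $d\mathbb Q_A/d\mathbb Q_0$ of all signals, and $L_k'$ is the likelihood ratio $d\mathbb P_A/d\mathbb P_0$ of the transcript.

The function $p_k$ belongs to the finite-dimensional space $\mathcal P$ of functions
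$$p(A)=\operatorname{tr}(A^\top p^{(1)})-\tfrac12\operatorname{tr}(Ap^{(2)}A^\top),\qquad p^{(2)}\text{ symmetric},$$
which we equip with the norm $\|p\|=\sup_{\mathcal B}|p|$. Put
$$b(p)=\int(e^{p/2}-1)^2d\pi,\qquad b_k=b(p_k),\qquad\bar p=p\,\mathbf 1\{\|p\|\le1\}.$$
We call $b_k$ the surplus. For all $p\in\mathcal P$,
$$\langle p\rangle^2\le Cb(p),\qquad\int|e^p-1-\bar p|\,d\pi\le Cb(p). \tag{6}$$
The first bound follows from $|e^{p(A)/2}-1|\ge c\langle p\rangle|p(A)|/\|p\|$ and the equivalence of norms on $\mathcal P$. For $\|p\|\le1$, the second is Taylor's theorem. For $\|p\|>1$, the integral is at most $b+2\sqrt b$, and $b\ge c$ by the first bound.

We use the weights
$$\gamma_k=\langle y_k\rangle e^{-|y_k|^2-|u_k|^2},\qquad V_k=e^{-|y_k|^2/2}\prod_{j<k}\gamma_j^2 .$$
For $A\in\mathcal B$,
$$|\log\ell_A(y_j,o_j)|\le\tfrac12|y_{j+1}|^2+\tfrac12|u_j|^2+\tfrac32|y_j|^2, \tag{7}$$
and therefore $V_k\le\min\{1,L_k'(A)\}$.

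**Lemma 1.** *Let $A\in\mathcal B$, and let $F(\cdot)$ be an $\mathcal F_k$-measurable random function with $|F|\le KV_k$, where $K$ is a constant. Then*
$$\Big|\mathbb E\big[e^{p_k(A)}\ell_A(x_k,z_k)F(o_k)\big]-\mathbb E\int F(o)\varphi(o-Ay_k)\,do\Big|\le4K\epsilon. \tag{8}$$
*If $\lambda$ is an $\mathcal F_k$-measurable linear functional on $\mathcal P$ with $\|\lambda\|\le KV_k$, then*
$$|\mathbb E\lambda(\bar p_k)|\le C\,\mathbb E[\|\lambda\|b_k]+CK\epsilon. \tag{9}$$

*Proof.* The first term of (8) equals $\mathbb E_{\mathbb Q_A}[F(o_k)/L_k'(A)]$. The integrand is a function of the transcript that is bounded by $K$. Replacing $\mathbb Q_A$ by $\mathbb P_A$ costs at most $2K\epsilon$, and gives $\mathbb E_{\mathbb P_0}\int F(o)\varphi(o-Ay_k)\,do$. Replacing $\mathbb P_0$ by $\mathbb Q_0$ costs at most another $2K\epsilon$.

For (9), write $\lambda(p)=\int\psi p\,d\pi$ with $\psi\in\mathcal P$ and $\|\psi\|\le C\|\lambda\|$. Applying (8) to $F\equiv\psi(A)$ gives $|\mathbb E[\psi(A)(e^{p_k(A)}-1)]|\le CK\epsilon$. Integrate over $\pi$ and use (6). ∎

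### B. Two Decision Problems

A stealthy reported response must be almost as useful as a legitimate one in any decision problem with bounded loss. We use two such problems: estimating $Ay$, and testing $A$ against $0$. Their unnormalized Bayes risks under quadratic loss are
$$\rho(p,x,y)=\inf_{t(\cdot)}\iint|Ay-t(z)|^2e^{p(A)}\varphi(z-Ax)\,dz\,d\pi(A),$$
$$\chi(p,x)=\iint\frac{e^{p(A)}\ell_A(x,z)}{1+e^{p(A)}\ell_A(x,z)}\,\varphi(z)\,dz\,d\pi(A).$$
With $g(y)=e^{-3|y|^2}$, set
$$\Phi(p,x,y)=\nu(y)\rho(p,x,y)+\alpha g(y)\chi(p,x),$$
where $\nu$ and $\alpha$ are given by the next lemma. This is the only place where $n\ge2$ is needed.

**Lemma 2.** *There are a smooth, compactly supported $\nu\ge0$ and constants $\alpha,c>0$ such that*
$$\int\big(\Phi(0,y+e,y)-\Phi(0,y,y)\big)\,dy\ge c\langle e\rangle^2\qquad\text{for all }e\in\mathbb R^n. \tag{10}$$

*Proof.* For $x\ne0$, let $\hat x=x/|x|$, and let $y_\perp$ be the component of $y$ orthogonal to $x$. The law $\pi$ is invariant under right multiplication by orthogonal matrices. In particular, $Ay_\perp$ has mean zero given $A\hat x$. Therefore
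$$\rho(0,x,y)=|y|^2\mu(|x|)+\big(v-\mu(|x|)\big)|y_\perp|^2. \tag{11}$$
Here $v=\int|A\hat x|^2d\pi>0$, and $\mu(t)\le\min\{v,n/t^2\}$ is the minimum mean-square error of estimating $A\hat x$ from $tA\hat x+\mathcal N(0,I)$.

Let $\nu(y)=K^{-n}\nu_1(y/K)$, where $\nu_1$ is a smooth radial probability density supported on $1\le|y|\le2$. We integrate (11) against $\nu$ with $x=y+e$, and take $K$ large.

The first term gives $H(e)=\int\nu(x-e)|x-e|^2\mu(|x|)\,dx$. This function is even and nonnegative, and $H(0)\le n$. Differentiating the smooth factor shows that, uniformly in $e$,
$$\|\nabla^2H(e)\|_{op}\le CK^{-n}\int_{|x|\le2K}\min\{v,n/|x|^2\}\,dx\triangleq\delta_K ,$$
and $\delta_K\to0$ as $K\to\infty$. Hence $H(e)-H(0)\ge-\min\{n,\delta_K|e|^2\}$.

The second term of (11) is nonnegative, and vanishes when $e=0$. For $e\neq0$, consider those $y$ whose angle with $e$ has sine at least $1/2$. Since $n\ge2$, they have a positive $\nu$-mass that depends only on $n$. For such $y$ in the support of $\nu$, we have $|y+e|\ge K/2$, so $\mu(|y+e|)\le v/2$ when $K$ is large. Moreover,
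$$|y_\perp|\ge\frac{|y||e|}{2(|y|+|e|)}\ge\frac14\min\{|e|,K\}.$$
The second term thus contributes at least $c\min\{|e|,K\}^2$, with $c$ independent of $K$. For large $K$, this is at least twice $\min\{n,\delta_K|e|^2\}$. Fix such a $K\geq1$.

Finally, $e\mapsto\int g(x-e)\chi(0,x)\,dx$ is even and bounded, and has bounded second derivatives. It differs from its value at $0$ by at most $C\langle e\rangle^2$. A small enough $\alpha$ gives (10). ∎

We need the following regularity properties of $\Phi$.

- **(P1)** $0\le\Phi(0,x,y)\le C_0g(y)$ and $|\nabla_y\Phi(0,x,y)|\le C(1+|y|)g(y)$ for all $x,y$.
- **(P2)** $e^{-\|p\|}\Phi(0,x,y)\le\Phi(p,x,y)\le e^{\|p\|}\Phi(0,x,y)$.
- **(P3)** On $\{\|p\|\le1,\ |x-y|\le2\}$, all derivatives of $\Phi$ of order at most two are bounded by $C(1+|y|)^2g(y)$.

Property (P2) is immediate from the definitions. For the others, the optimal $t$ in $\rho$ is a posterior mean, so $\rho=y^\top\Xi(p,x)y$ with $0\preceq\Xi(0,x)\preceq I$. The matrix $\Xi$ is smooth, because the derivatives of its $z$-integrand are dominated, locally uniformly in $(p,x)$, by $Ce^{C|z|}\varphi(z)$. This settles the first term of $\Phi$, since $\nu$ has compact support. The function $\chi$ is an average of logistic functions of $p(A)+z\cdot Ax-|Ax|^2/2$. It lies in $[0,1]$, and its derivatives of order $i\le2$ are $O((1+|x|)^i)$.

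**Lemma 3.** *If $U\ge0$ is $\mathcal F_k$-measurable and $Ug(y_k)\le CV_k$, then*
$$\mathbb E\big[U\big(\Phi(p_k,x_k,y_k)-\Phi(0,y_k,y_k)\big)\big]+\frac\alpha4\,\mathbb E\big[U\gamma_k^6e^{-|y_{k+1}|^2}b_{k+1}\big]\le C\epsilon. \tag{12}$$

*Proof.* Let $t_y$ be the optimal estimator for $\rho(0,y,y)$, so that $|t_y|\le|y|$. Apply (8) to $F(o)=U\nu(y_k)|Ay_k-t_{y_k}(o)|^2$, and integrate over $\pi$. For each value of $z_k$, the decision $t_{y_k}(o_k)$ is no better than the optimal one for $\rho(p_k,x_k,y_k)$. Hence
$$\mathbb E\big[U\nu(y_k)\big(\rho(p_k,x_k,y_k)-\rho(0,y_k,y_k)\big)\big]\le C\epsilon. \tag{13}$$

Next, let $s(o)=\ell_A(y_k,o)/(1+\ell_A(y_k,o))$. Apply (8) at $A$ to $Ug(y_k)(1-s)^2$, and at $0$ to $Ug(y_k)s^2$. Add the results and integrate over $\pi$. Writing $Z=e^{p_k(A)}\ell_A(x_k,z_k)$ and $s=s(o_k)$, we obtain
$$\mathbb E\Big[Ug(y_k)\int\big(Z(1-s)^2+s^2\big)d\pi\Big]\le\mathbb E[Ug(y_k)\chi(0,y_k)]+C\epsilon. \tag{14}$$
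Put $M=e^{p_{k+1}(A)}$ and $\ell=\ell_A(y_k,o_k)$, so that $Z=\ell M$. Then
$$Z(1-s)^2+s^2=\frac Z{1+Z}+\frac{s^2(M-1)^2}{1+\ell M}\ge\frac Z{1+Z}+\frac14e^{-2|\log\ell|}(\sqrt M-1)^2 .$$
Averaging $Z/(1+Z)$ over $z_k$ and $\pi$ gives $\chi(p_k,x_k)$. By (7), $g(y_k)e^{-2|\log\ell|}\ge\gamma_k^6e^{-|y_{k+1}|^2}$. Adding $\alpha$ times (14) to (13) proves (12). ∎

### C. Growth of the Surplus

Define
$$\beta_k=b_k+\langle d_k\rangle^2+e^{-|y_{k+1}|^2}b_{k+1},\qquad W_k=\prod_{j<k}\gamma_j^{2N}.$$

**Lemma 4.** *For a large enough constant $N$, the numbers $B_k=\mathbb E[W_k\gamma_k^N\beta_k]$ satisfy $B_0\le C\epsilon$ and $B_k\le CB_{k-1}+C\epsilon$ for $k\ge1$.*

*Proof.* Since $p_0=0$ and $d_0=0$, the bound on $B_0$ is Lemma 3 with $U=1$, provided that $N\ge6$.

Let $k\ge1$ and $j=k-1$. Drop the subscript $j$ from $x,y,d,u,z,o$, and put
$$e=\tilde u_j-u_j,\qquad D=z-o,\qquad\Delta=\langle p_j\rangle+\langle p_k\rangle+\langle d\rangle,\qquad\omega=\exp(-\tfrac32|y_k|^2).$$
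Then $x_k=u+e+z$, $y_k=u+o$ and $d_k=e+D$. We may assume $y\ne0$, since otherwise $W_k=0$.

We write $\Gamma$ for any quantity of the form $C\gamma_j^{-C}$, with constants that do not depend on $N$. It absorbs powers of $1/|y|$, $\exp(|y|^2)$ and $\exp(|u|^2)$. At the end, we choose $N\ge6$ at least as large as each of the finitely many exponents that occur. By (6),
$$(1+|o|)^4\omega\le\Gamma\exp(-|y_k|^2),\qquad\exp(-|y_k|^2)\Delta^2\le C\beta_j. \tag{15}$$

*Step 1: expressing $D$ through the surplus.* The increment $q=p_k-p_j$ has coefficients
$$q^{(1)}=zx^\top-oy^\top=Dx^\top+od^\top,\qquad\operatorname{tr}q^{(2)}=2\,d\cdot y+|d|^2 .$$
It follows that
$$\langle D\rangle\le\Gamma(1+|o|)\Delta, \tag{16}$$
$$|y|^2D=q^{(1)}y-\tfrac12o\operatorname{tr}q^{(2)}+\tfrac12|d|^2o-(d\cdot y)D. \tag{17}$$
Indeed, (16) is trivial if $\Delta\ge\min\{1,|y|/2\}$. Otherwise, $|x|\ge|y|/2$ and $|D||x|\le(C+|o|)\Delta$. Identity (17) follows by substitution.

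*Step 2: replacing $o$ by $z$.* Define
$$E(t)=\frac{g(u+t)}{\varphi(t)},\qquad h(s,t)=\frac{\Phi(0,u+s,u+t)}{\varphi(t)}-(C_0+1)E(t).$$
Then $E(t)\le\Gamma\exp(-2|u+t|^2)$. By (P1), $-(C_0+1)E(t)\le h(s,t)\le-E(t)$.

Let $\nabla_2$ denote the gradient in the second argument. For $|t-o|\le1$, property (P1) gives $|\nabla_2h(s,t)|\le\Gamma\omega$ for all $s$. If also $|s-t|\le2$, then (P3) bounds the second derivatives of $h$ by $\Gamma\omega$. Define a linear functional on $\mathcal P$ by
$$\Lambda_t(p)=-|y|^{-2}\,\nabla_2h(t,t)\cdot\big(p^{(1)}y-\tfrac12t\operatorname{tr}p^{(2)}\big).$$
Its norm is at most $\Gamma(1+|t|)^2E(t)$. We claim that, pointwise,
$$h(e+z,o)\ge h(e+z,z)+\Lambda_o(\bar p_k)-\Lambda_z(\bar p_j)-\Gamma\langle p_j\rangle^2-\Gamma\exp(-|y_k|^2)\big(\Delta^2+\Delta\langle e\rangle\big). \tag{18}$$

Suppose first that $|D|$, $|d|$, $\|p_j\|$ and $\|p_k\|$ are all at most $1$. Using the second-derivative bound if $|e|\le1$, and the gradient bound otherwise,
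$$h(e+z,o)-h(e+z,z)=-\nabla_2h(o,o)\cdot D+O\big(\Gamma\omega|D|(|D|+\langle e\rangle)\big).$$
By (17),
$$-\nabla_2h(o,o)\cdot D=\Lambda_o(p_k)-\Lambda_o(p_j)+O\big(\Gamma\omega(|o||d|^2+|d||D|)\big).$$
Also, $|\Lambda_o(p_j)-\Lambda_z(p_j)|\le\Gamma\omega(1+|o|)|D|\|p_j\|$. With (15) and (16), these estimates give (18).

In the remaining case, $\Gamma(1+|o|)\Delta\ge1$ by (16). Therefore
$$|h(e+z,o)|+|\Lambda_o(\bar p_k)|\le\Gamma\omega(1+|o|)\le\Gamma\exp(-|y_k|^2)\Delta^2 .$$
Since $a-1\le a^2/4$ for every real $a$,
$$h(e+z,z)-\Lambda_z(\bar p_j)\le E(z)\big(\Gamma(1+|z|)^2\langle p_j\rangle-1\big)\le\Gamma(1+|z|)^4E(z)\langle p_j\rangle^2\le\Gamma\langle p_j\rangle^2 .$$
This proves (18) in this case as well.

*Step 3: taking expectations.* Let $U=W_k/\varphi(o)\ge W_k$. By the choice of $N$,
$$W_k\Gamma\le CV_j,\qquad W_k\Gamma\exp(-|y_k|^2)\le CV_k .$$
These bounds justify each use of Lemmas 1 and 3 below.

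The vector $z$ is standard Gaussian and independent of $(\mathcal F_j,e,p_j)$. Hence
$$\mathbb E[W_kh(e+z,z)]=\mathbb E\Big[W_k\int\big(\Phi(0,y'+e,y')-(C_0+1)g(y')\big)dy'\Big].$$
By (8) at time $j$ with $A=0$, the expectation $\mathbb E[W_kh(o,o)]$ is within $C\epsilon$ of the same expression with $e=0$.

For the linear terms of (18), apply (9) at time $k$ to $W_k\Lambda_o$, and at time $j$ to $W_k\int\Lambda_t\varphi(t)\,dt$. After multiplication by $W_k$, each linear term has expectation at most $\mathbb E[W_k\Gamma\beta_j]+C\epsilon$ in modulus.

Finally, $W_k(h(e+z,o)-h(o,o))=U(\Phi(0,x_k,y_k)-\Phi(0,y_k,y_k))$. So (18) and Lemma 2 give
$$\mathbb E\big[U\big(\Phi(0,x_k,y_k)-\Phi(0,y_k,y_k)\big)\big]\ge c\,\mathbb E[W_k\langle e\rangle^2]-\mathcal R, \tag{19}$$
where $\mathcal R$ denotes a remainder of the form
$$\mathcal R=\mathbb E\big[W_k\Gamma\big(\beta_j+\exp(-|y_k|^2)\Delta\langle e\rangle\big)\big]+C\epsilon .$$

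*Step 4: restoring $p_k$.* Let $\lambda=\partial_p\Phi(0,y_k,y_k)$. Then
$$\Phi(p_k,x_k,y_k)\ge\Phi(0,x_k,y_k)+\lambda(\bar p_k)-C(1+|y_k|)^2g(y_k)\big(\langle p_k\rangle^2+\langle p_k\rangle\langle d_k\rangle\big).$$
For $\|p_k\|>1$, this follows from $\Phi\ge0$ and (P1). For $\|p_k\|\le1<|d_k|$, it follows from (P1), (P2) and the bound on $\|\lambda\|$ in (P3). Otherwise, it is Taylor's theorem with (P3).

Multiply by $U$, apply (9) to $U\lambda$, and use $\langle d_k\rangle\le\langle e\rangle+\langle D\rangle$ with (15) and (16). This gives
$$\mathbb E\big[U\big(\Phi(p_k,x_k,y_k)-\Phi(0,x_k,y_k)\big)\big]\ge-\mathcal R. \tag{20}$$

Insert (19) and (20) into (12). By the arithmetic–geometric mean inequality and (15), the cross terms in the remainders are at most $\frac c2\langle e\rangle^2+\Gamma\beta_j$, with $c$ as in (19). We obtain
$$\mathbb E\big[W_k\big(\langle e\rangle^2+\gamma_k^6\exp(-|y_{k+1}|^2)b_{k+1}\big)\big]\le\mathbb E[W_k\Gamma\beta_j]+C\epsilon .$$
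Furthermore, $\gamma_k^Nb_k\le\beta_j$, and
$$\gamma_k^N\langle d_k\rangle^2\le2\langle e\rangle^2+2\omega\langle D\rangle^2\le2\langle e\rangle^2+\Gamma\beta_j .$$
Thus $B_k\le\mathbb E[W_k\Gamma\beta_j]+C\epsilon$. Since $W_k\Gamma\le CW_j\gamma_j^N$, the lemma follows. ∎

### D. Conclusion

For $k\le T$, we have $W_{T+1}\le W_k\gamma_k^N$. Lemma 4 therefore gives
$$\mathbb E\Big[W_{T+1}\max_{k\le T}\langle d_k\rangle^2\Big]\le e^{CT}\epsilon .$$
Under $\mathbb P_0$, we have $\mathbb E_{\mathbb P_0}|u_k|^2\le\mathbb E_{\mathbb P_0}|y_{k+1}|^2$, and $y_k$ has a density bounded by $1$ for $k\ge1$. Together with (2) and $y_0\ne0$, this gives $\mathbb E_{\mathbb P_0}\log(1/W_{T+1})\le C_1T$. By Markov's inequality and stealth,
$$\mathbb Q_0\Big(\max_{k\le T}|d_k|\ge1\Big)\le\frac18+\epsilon+e^{(8C_1+C)T}\epsilon ,$$
which proves the first claim. If $\epsilon=0$, then $W_{T+1}>0$ almost surely, and so $d_k=0$ almost surely for all $k$. ∎

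## Appendix C: Proof of Theorem 5

Let $L$ be a large integer. For $i=1,\dots,L$, block $i$ consists of the $n$ times starting at $\tau_i=L+(i-1)n$.

### A. Estimation

The attacker relays honestly at all times $k<L$. Let $G=\sum_{k<L}y_ky_k^\top$, and define the decreasing events
$$\mathcal S_i=\{G\succeq(L/2)I\}\cap\Big\{\sum_{k\le\tau_i}|y_k|^2\le10(n+1)\Pi L\Big\}.$$
Under $\mathbb P$, write $y_k=\mu_k+w_{k-1}$, where $\mu_k$ is $\mathcal F_{k-1}$-measurable and $\mathbb E_{\mathbb P}|\mu_k|^2\le\mathbb E_{\mathbb P}|y_k|^2$. Then
$$G\succeq\sum_{k=1}^{L-1}\big(w_{k-1}w_{k-1}^\top+\mu_kw_{k-1}^\top+w_{k-1}\mu_k^\top\big).$$
The right side has mean $(L-1)\Sigma$. By (2) and the orthogonality of martingale increments, its mean-square deviation is $O(L)$. Chebyshev's and Markov's inequalities give $\mathbb P(\mathcal S_L)\ge0.9-C/L$.

On $\mathcal S_1$, let $\hat A=(\sum_{k<L}o_ky_k^\top)G^{-1}$. Let $\hat\Sigma$ be the Frobenius projection of the empirical residual covariance onto the convex set $\{\Sigma':I\preceq\Sigma'\preceq\kappa I\}$. With $Z=\sum_{k<L}w_ky_k^\top$, we have $\hat A-A=ZG^{-1}$, and the residual covariance is $L^{-1}(\sum_{k<L}w_kw_k^\top-ZG^{-1}Z^\top)$. Now $\mathbb E_{\mathbb P}\|Z\|_F^2\le n\kappa\Pi L$. The projection does not increase the error in $\Sigma$, and keeps it bounded. Hence
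$$\mathbb E_{\mathbb P}\big[\mathbf 1_{\mathcal S_1}\big(\|\hat A-A\|_F^2+\|\hat\Sigma-\Sigma\|_F^2\big)\big]\le C/L. \tag{21}$$

### B. An Ideal Attack

The attacker draws $i$ uniformly from $\{1,\dots,L\}$, and relays until time $\tau=\tau_i$. If $\mathcal S_i$ fails, it relays forever. Otherwise, the ideal attack reports
$$o_k=\begin{cases}\hat Ay_k+\hat\Sigma^{1/2}\xi_k,&\tau\le k<\tau+n,\\ Ay_k+w_{k-n},&k\ge\tau+n.\end{cases} \tag{22}$$
The second line uses $A$, and we implement it approximately in Part C. Each $w_{k-n}$ in that line is independent of the transcript so far, so those steps have the legitimate conditional law.

The ideal transcript therefore has density $L^{-1}\sum_i\Lambda_i$ with respect to $\mathbb P$. Here $\Lambda_i=\prod_k\lambda_k$, with the product taken over block $i$. On $\mathcal S_i$, the factor $\lambda_k$ is the ratio of the $\mathcal N(\hat Ay_k,\hat\Sigma)$ and $\mathcal N(Ay_k,\Sigma)$ densities at $o_k$. Off $\mathcal S_i$, it is $1$.

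Let $X_i=\sqrt{\Lambda_i}-1$. We have $X_i=\sum_k(\sqrt{\lambda_k}-1)\prod_{l>k}\sqrt{\lambda_l}$, with $k$ and $l$ in block $i$, and $\mathbb E_{\mathbb P}[\lambda_l\mid\mathcal F_l]=1$. Thus $\mathbb E_{\mathbb P}X_i^2\le n\sum_k\mathbb E_{\mathbb P}(\sqrt{\lambda_k}-1)^2$. Bounding the squared Hellinger distance between the two Gaussians by their relative entropy gives
$$\mathbb E_{\mathbb P}\big[(\sqrt{\lambda_k}-1)^2\mid\mathcal F_k\big]\le\mathbf 1_{\mathcal S_i}\min\big\{2,\ C|(\hat A-A)y_k|^2+C\|\hat\Sigma-\Sigma\|_F^2\big\}.$$
The last block for which $\mathcal S_i$ holds contributes at most $2n$ to the sum of these bounds. Over all earlier blocks, $\sum_k|y_k|^2\le CL$. Hence, by (21), $H\triangleq\sum_i\mathbb E_{\mathbb P}X_i^2\le C$.

Write $\mathbb E_i$ for $\mathbb E_{\mathbb P}[\,\cdot\mid\mathcal F_{\tau_i}]$. Since $\mathbb E_i\Lambda_i=1$,
$$\Lambda_i-1=2(X_i-\mathbb E_iX_i)+(X_i^2-\mathbb E_iX_i^2).$$
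The terms $X_i-\mathbb E_iX_i$ are orthogonal, so $\mathbb E_{\mathbb P}|\sum_i(\Lambda_i-1)|\le2\sqrt H+2H$. The ideal transcript is thus within total variation $C/L$ of the legitimate one.

Finally, add a dither $\delta_k\xi_k$, with $\delta_k=2^{-k}/L$, to the second line of (22). This changes the law of the transcript by at most $C\sum_k\delta_k^2\le C/L$ in total variation.

### C. Implementation

By (2), there is a deterministic increasing sequence $Y_k$, common to all loops in $\mathcal L$, such that
$$\mathcal G=\{|y_k|\le Y_k\text{ and }|w_k|\le Y_k\text{ for all }k\}$$
has $\mathbb P$-probability at least $1-1/L$. By Part B, it has probability at least $1-C/L$ under the dithered ideal attack. Choose an increasing sequence $m_k\ge\max\{Y_k,2m\}$ recursively, so that
$$m_{k+1}\ge2\sqrt n\,\max\Big\{2Rm_k+Y_k,\ \frac{Y_{k+n}(Y_{k+n}+2m_k)}{\delta_{k+n}^2}\Big\}. \tag{23}$$

Let $\mathsf e_k$ cycle through the standard basis of $\mathbb R^n$. If $\mathcal S_i$ holds, the attacker applies $\tilde u_k=m_{k+1}\mathsf e_{k+1}$ for all $k\ge\tau$. On $\mathcal G$, induction from $x_\tau=y_\tau$ gives $|x_k|\le2m_k$ for $k\ge\tau$, and
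$$|x_k/m_k-\mathsf e_k|\le\frac1{2\sqrt n}\qquad\text{for }k>\tau. \tag{24}$$

For $k\ge\tau+n$, let $\hat A_k$ solve $\hat A_kx_j=z_j$ for $j=k-n+1,\dots,k$. Set $\hat A_k=0$ if these states are linearly dependent. By (24), the matrix with columns $x_j/m_j$ is within $1/2$ of a permutation matrix in operator norm, so its inverse has norm at most $2$. Therefore, on $\mathcal G$,
$$\|\hat A_k-A\|_{op}\le2\sqrt n\,Y_k/m_{k-n+1}.$$

The actual attack replaces the second line of (22) by
$$\begin{aligned}o_k&=z_{k-n}+\hat A_k(y_k-x_{k-n})+\delta_k\xi_k\\&=Ay_k+w_{k-n}+\delta_k\xi_k+(\hat A_k-A)(y_k-x_{k-n}).\end{aligned}$$
By (23), the last term has norm at most $\delta_k^2$ whenever the bounds defining $\mathcal G$ hold up to time $k$.

Condition on $i$, on the whole disturbance sequence, and on the transcript so far. The actual response and the dithered ideal response are then Gaussian with covariance $\delta_k^2I$. As long as those bounds hold, their total variation distance is at most $\delta_k$. Coupling them step by step, the two processes agree forever, except with probability $C/L+\sum_k\delta_k\le C/L$.

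The actual attack is therefore $(C/L)$-stealthy. By (24), $|x_{\tau+1}|\ge m$ with probability at least $0.9-C/L$, and $\tau+1\le(n+1)L$. Taking $L=\lceil C/\epsilon\rceil$ completes the proof. ∎
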